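# Marginal Gaussianity of High-Dimensional Multi-Pass SGD on Index Losses via a Second-Difference Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We study single-sample SGD with step size $\alpha\le 1/4$ on a fixed training set. The loss is smooth and Lipschitz, and depends on the parameter through a fixed number of linear features. Suppose the loss is convex with curvature at most one, the features are i.i.d. sub-Gaussian with norm at most $R$, and the sample size is at least of order $R^2+\log(1/\alpha)$. For every $\alpha\le R^{-2}$, we prove that a fixed marginal of the last iterate with variance of order $\alpha$ is, after standardization, within Wasserstein distance $\tilde O(\sqrt\alpha)$ of a Gaussian. This holds with high probability over the training set, for $O(1/\alpha)$ iterations, and for any number of iterations under fixed weight decay. The rate is optimal up to logarithms. The result includes the regime in which dimension, sample size and $1/\alpha$ are proportional, and the feature coordinates may be dependent. Non-convex losses are covered for $O(1/\alpha)$ iterations at step sizes smaller by a squared logarithm. For arbitrary training sets with bounded second-moment matrix, and step sizes smaller by a polylogarithm, every marginal with variance of order $\alpha$ has error $\tilde O(R\sqrt\alpha)$.

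## 1 Introduction

Yang, Chen and Mo [1] study generalization by replacing the law $P$ of the SGD output with a Gaussian $\hat P$. They justify the replacement by applying the Berry–Esseen inequality to each coordinate of a recursion with a constant Hessian. Their experiments suggest much more. They retrain a network with 198800 parameters 3000 times at step size $0.01$, and a normality test at level $1\%$ rejects at most $3.2\%$ of the coordinates.

A quadratic approximation cannot in general explain Gaussianity at such dimensions. Once the dimension $p$ is much larger than $\alpha^{-1/2}$, it can misplace a marginal by far more than the size of its fluctuations (Proposition 2). Isotropic features allow step sizes of order $1/p$, and then one update changes the prediction on its own example by order one.

We prove that fixed marginals remain Gaussian in this regime, for smooth convex index losses and sub-Gaussian data (Theorem 1). Up to logarithms, the rate is the same as in dimension one. The restriction to fixed directions is necessary, because the marginal along a training example can be non-Gaussian. Slightly smaller step sizes let us treat non-convex losses over $O(1/\alpha)$ iterations (Theorem 1) and non-random data (Theorem 2).

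### Related Work

Recent finite-step-size bounds [2, 3] compare SGD with the Gaussian obtained by linearizing at the minimizer, so they are subject to the obstruction above. The Gaussian approximation in [4] concerns averaged iterates and needs $p\ll T^{1/4}$ for $T$ iterations. The closest Berry–Esseen bound [5] treats linear functionals when $T\gtrsim p^{1+\delta}$, for one-pass least squares. Scaling limits of summary statistics [6, 7] allow nonlinear losses but concern one-pass SGD. Mean-field analyses of methods that reuse data [8, 9] assume Gaussian or independent design entries. Our bound allows nonlinear losses, reused data and dependent coordinates together, and it is conditional on the training set.

The proof follows the principle of second-order Poincaré inequalities [10], which were applied to coordinates of M-estimators in [11]. Sampling indices are discrete, so we start from the normal approximation theorem of [12]. Discrete bounds that use absolute values of second differences, such as [13], can lose a factor $\sqrt T$, which here is the entire gain. Our main new estimate bounds the operator norm of the matrix of second differences (Lemma 3). We also use leave-one-out analysis as in [14], and a positivity argument related to [15].

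## 2 Preliminaries

Let $\mathcal S=(z_1,\dots,z_n)$ and $L_{\mathcal S}(\theta)=n^{-1}\sum_i\ell(\theta,z_i)$. From a deterministic $\theta_0\in\mathbb R^p$, SGD runs
$$\theta_t=\gamma\theta_{t-1}-\alpha\nabla\ell(\theta_{t-1},z_{i_t}),\qquad \gamma=1-\alpha\lambda .$$
The indices $i_t$ are independent and uniform on $[n]$, with $0<\alpha\le1/4$ and $0\le\lambda\le1$.

Let $P$ be the law of $\theta_T$ given $\mathcal S$, and let $\hat P$ be the Gaussian with the same mean and covariance. For a unit vector $v$, let $P_v,\hat P_v$ be the corresponding laws of $\langle v,\theta\rangle$. Write $\sigma_v^2$ for their variance and
$$W_v=\mathcal W^{(1)}(P_v,\hat P_v)$$
for their 1-Wasserstein distance. The standardized marginal is at distance $W_v/\sigma_v$ from $\mathcal N(0,1)$.

Fix an integer $r\ge1$ and numbers $B,\tau,D\ge2$. Constants $C,c_0>0$ depend only on these, and exponents $c$ are absolute. Put
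$$\Lambda=\log(n/\alpha),\qquad X\lesssim Y\iff X\le C\Lambda^cY .$$
Matrix norms are operator norms unless marked HS (Hilbert–Schmidt).

**Assumption 1 (index loss).** We have $\ell(\theta,z)=\varphi_z(A_z\theta)$, where $A_z\in\mathbb R^{r\times p}$, $\|A_z\|\le R$ and $R\ge1$. The derivatives of $\varphi_z\in C^5$ of orders $1$ to $5$ are bounded by $B$, and $\|\nabla^2\varphi_z\|\le1$.

After scaling, this includes logistic, softmax and pseudo-Huber regression. It also includes training the first layer of a tanh network with $r$ hidden units under the logistic loss. Write $\eta=\alpha R^2$ and $\Sigma_{\mathcal S}=n^{-1}\sum_iA_{z_i}^\top A_{z_i}$.

**Assumption 2 (step size and horizon).** One of the following holds.

- **(C)** Every $\varphi_z$ is convex, $\eta\le1$, and $\min\{\alpha T,1/\lambda\}\le\tau$.
- **(N)** $\eta\Lambda^2\le c_0$ for a sufficiently small $c_0$, and $\alpha T\le\tau$.

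In case (C) with $\lambda\ge1/\tau$ we allow $T=\infty$, meaning the stationary law.

**Assumption 3 (data).** The $z_i$ are i.i.d., $\mathbb E\exp(|A_zx|^2/B)\le2$ for every unit vector $x$, and $R^2+\log(1/\alpha)\le\tau n$.

For isotropic features with $R^2\asymp p$, these assumptions allow $n\asymp p\asymp1/\alpha$ in case (C).

## 3 Gaussian Approximation of the Marginals

**Theorem 1.** Under Assumptions 1–3, fix a unit vector $v$. With probability at least $1-\alpha^D$ over $\mathcal S$,
$$\sigma_v^2\lesssim\alpha,\qquad \sigma_v^2W_v\lesssim\alpha^2 .$$

Thus, when $\sigma_v>0$, the standardized error is $\lesssim\sqrt\alpha\,(\alpha/\sigma_v^2)^{3/2}$. Since $W_v\le2\sigma_v$, we also get $W_v\lesssim\alpha^{2/3}$ with no condition on the variance. If $p$ is polynomial in $1/\alpha$, a union bound covers all coordinates at once.

Non-degenerate gradient noise gives a variance of order $\alpha$, up to logarithms.

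**Proposition 1.** Under Assumptions 1–3, fix a unit vector $v$ and let $1\le\alpha T<\infty$. The following holds with probability at least $1-\alpha^D$. If $0<\omega\le1$ and
$$\mathbb E\big[\operatorname{Var}_{i\sim[n]}\langle v,\nabla\ell(\theta_t,z_i)\rangle\,\big|\,\mathcal S\big]\ge\omega^2\quad\text{for all }t<T,$$
then $\sigma_v\gtrsim\omega^2\sqrt\alpha$.

**Corollary 1.** Suppose Assumptions 1–3 hold with $r=1$.

(1) Consider logistic regression, where $A_z=yx^\top$ and $\varphi(a)=\log(1+e^{-a})$. Let $\theta_0=0$ and $1\le\alpha T<\infty$. Suppose the events $y\langle x,v\rangle\ge\kappa$ and $y\langle x,v\rangle\le-\kappa$ each have probability at least $\kappa>0$. With probability at least $1-3\alpha^D-2e^{-\kappa n/8}$,
$$W_v/\sigma_v\le C_\kappa\Lambda^c\sqrt\alpha .$$

(2) Let $L(Q)=\mathbb E_z\mathbb E_{\theta\sim Q}\chi_z(A_z\theta)$ be a test risk, with each $\chi_z:\mathbb R\to[0,1]$ being 1-Lipschitz. Then
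$$\mathbb E_{\mathcal S}|L(P)-L(\hat P)|\lesssim R\alpha^{2/3}\le\alpha^{1/6}.$$

The next result needs no distributional assumption.

**Theorem 2.** Under Assumptions 1 and 2, let $\mathcal S$ be any training set with $\|\Sigma_{\mathcal S}\|\le B$. Suppose $C\Lambda^c\eta\le1$ for sufficiently large $C,c$. Then every unit vector $v$ satisfies
$$\sigma_v^2\lesssim\alpha,\qquad\sigma_v^2W_v\lesssim R\alpha^2 .$$

**Proposition 2.**

(1) Both theorems are sharp up to the factor $C\Lambda^c$.

(2) Theorem 1 fails if $v$ may depend on $\mathcal S$.

(3) For $p\le1/\alpha$, there is a problem satisfying Assumptions 1 and 2(C), with $R^2=p$, $\Sigma_{\mathcal S}=I$ and minimizer $\theta_0=0$, in which some $P_v$ has mean at most $-c_1\alpha p$. Here $c_1>0$ is absolute. The linearized dynamics has mean zero, so its error is much larger than $\sqrt\alpha$ when $p\gg\alpha^{-1/2}$.

## 4 The Second-Difference Method

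We treat both theorems together. Set $\varepsilon=\alpha$ for Theorem 1 and $\varepsilon=\alpha R$ for Theorem 2. Appendix A begins by reducing to $T\le C\Lambda/\alpha$. "With high probability" means with failure probability at most $\alpha^{D+11}$, over the indices and, for Theorem 1, the data.

Draw four independent index sequences. A *slot* $j\in[T]\times\{1,2,3,4\}$ has a time $t_j$ and carries the example selected by its sequence at that time. Write $A_j$ and $\psi_j=\nabla\varphi_j$ for this example. Add a slot $*$ at time $T+1$ that carries no example. Its matrix $A_*$ has first row $Rv^\top$ and other rows zero, and $\psi_*=0$.

A *configuration* $w$ assigns $w_j\in\{0,1\}$ to each slot, with $w_*=0$ and at most one active slot at each time. Its run uses the active example at each time, and applies only weight decay if there is none. Put $a_j(w)=A_j\theta_{t_j-1}(w)$ and $q_j(w)=w_j\psi_j(a_j(w))$. Unrolling the recursion gives
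$$a(w)=a^0-Kq(w),\qquad K_{jk}=\kappa_{jk}A_jA_k^\top,\qquad \kappa_{jk}=\alpha\gamma^{t_j-t_k-1}\mathbf 1_{t_k<t_j},\tag{1}$$
where $a^0$ does not depend on $w$. The marginal is $F(w)=\langle v,\theta_T(w)\rangle=a_*(w)[1]/R$.

A block-diagonal matrix $H$ is *admissible* if $\|H\|\le1$, it is supported on the active slots of some configuration, and, in case (C), $H\succeq0$. One example is $H(w)=\operatorname{diag}(w_j\nabla\psi_j(a_j(w)))$. A *secant matrix*, in which each Hessian is averaged along a segment, is another. Define
$$G(H)=(I+KH)^{-1}K .$$
The inverse exists because $K$ is strictly block triangular.

**Lemma 1.** With high probability, $\|\Sigma_{\mathcal S}\|\le C$, $\|\sum_jA_j^\top A_j\|\lesssim1/\alpha$, and every admissible $H$ satisfies
$$\|G(H)\|\lesssim1,\qquad \|G(H)_{j\cdot}\|+\|G(H)_{\cdot k}\|\lesssim\sqrt\eta,\qquad\|G(H)_{jk}\|\lesssim\eta .$$

Fix a deterministic configuration $w$. A *family of changes* consists of configurations $w^s$, $s\in[T]$, where $w^s$ agrees with $w$ except possibly at time $s$. Put $u_{js}=a_j(w^s)-a_j(w)$.

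**Lemma 2.** With high probability, the conclusions of Lemma 1 hold and every family of changes satisfies
$$\max_j\sum_s|u_{js}|^2+\max_s\sum_j|u_{js}|^2\lesssim\eta,\tag{2}$$
$$\max_s|F(w^s)-F(w)|\lesssim\varepsilon,\qquad\max_k\|G(H(w))_{*k}\|\lesssim R\varepsilon.\tag{3}$$
In particular, $\sum_s|F(w^s)-F(w)|^2\lesssim\alpha$.

Take a second family $\tilde w^t$. For $s\ne t$, let $w^{st}$ make both changes, and set
$$M_{st}=F(w^{st})-F(w^s)-F(\tilde w^t)+F(w),\qquad M_{ss}=0 .$$

**Lemma 3.** On the event of Lemma 2, $\|M\|\lesssim\varepsilon$ and $\|M\|_{\rm HS}^2\lesssim\alpha$.

## 5 Conclusion

For the index losses considered here, marginal Gaussianity survives after the quadratic approximation fails. We do not give formulas for the mean and covariance of $\hat P$. The batch size is one and $r$ is fixed, so the fully trained networks in the experiments of [1] remain outside our theorems.

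## Appendix A. Proofs

### Preliminary Reductions

Every run satisfies
$$|\theta_t-\gamma^t\theta_0|\le BR\min\{\alpha T,1/\lambda\}\le C\alpha^{-1/2}.\tag{4}$$

Suppose $\alpha T>\tau$. Then (C) holds with $\lambda\ge1/\tau$. Each update has a symmetric Jacobian with spectrum in $[\gamma-1,\gamma]$, so it is $\gamma$-Lipschitz.

Let $T_0=\lceil C\Lambda/\alpha\rceil$. If $T>T_0$, restart at time $T-T_0$ from the deterministic point $\gamma^{T-T_0}\theta_0$, which is $0$ for the stationary law. By (4), the output moves by at most $\alpha^{10}$. Hence $\sigma_v$ and $W_v$ change by at most $3\alpha^{10}$, which does not affect either theorem. We may therefore assume $T\le C\Lambda/\alpha$.

We use two standard inequalities. The *Schur test* bounds $\|X\|^2$ by the largest absolute row sum times the largest absolute column sum. The *Efron–Stein inequality* bounds the variance of a function of independent inputs by half the expected sum of its squared changes when each input is resampled in turn.

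### Proof of Lemma 1

*Proof.* (1): We first bound $\Sigma_{\mathcal S}$ under Assumption 3, by decoupling as in [16]. Stack the $A_{z_i}$ into $\mathbf A$. For a unit vector $b=(b_i)\in\mathbb R^{rn}$ and a uniform random subset $J\subset[n]$,
$$|\mathbf A^\top b|^2\le R^2+4\,\mathbb E_J\sum_{i\in J}\langle b_i,A_{z_i}y_J\rangle,\qquad y_J=\sum_{i\notin J}A_{z_i}^\top b_i .$$
Given $J$, the vector $y_J$ is independent of $(z_i)_{i\in J}$. Therefore $\sum_{i\in J}|A_{z_i}y_J|^2\le Bx|y_J|^2$ except with probability $2^ne^{-x}$.

Take $x=C(n+\Lambda)$, and a union bound over $J$ and over a $1/2$-net of at most $5^{rn}$ vectors $b$. This gives $\|\mathbf A\|^2\le4R^2+C\sqrt{n+\Lambda}\,\|\mathbf A\|$. Hence $\|\mathbf A\|^2\le C(R^2+n+\Lambda)\le Cn$.

(2): We use the matrix Chernoff bound [17]. Consider a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $R^2$, whose expectation has norm at most $\mu$. For $x\ge e\mu$, the norm of the sum exceeds $x$ with probability at most $d(e\mu/x)^{x/R^2}$.

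Apply this given $\mathcal S$, on the span of the data, where $d\le rn$. With high probability, every time interval $\mathcal I$ satisfies
$$\Big\|\sum_{t_j\in \mathcal I}A_j^\top A_j\Big\|\le C(|\mathcal I|+R^2\Lambda).\tag{5}$$
So the full sum has norm $\lesssim1/\alpha$, and the block rows and columns of $K$ have norm $\lesssim\sqrt\eta$.

Let $K_{\mathcal I}$ be the restriction of $K$ to $\mathcal I$. We use the usual dyadic decomposition of a triangular matrix. Bisect $\mathcal I$ repeatedly, and assign each pair of times to the interval whose bisection separates it. On the resulting rectangle, $\gamma^{t_j-t_k-1}$ is a row factor times a column factor, both at most one. The rectangle therefore has norm at most $\alpha$ times the bound (5) for its interval. Rectangles at one level have disjoint rows and columns. Summing over levels,
$$\|K_{\mathcal I}\|\le C\alpha|\mathcal I|+C\eta\Lambda^2.\tag{6}$$

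(3): In case (C), the matrix with blocks $\gamma^{|t_j-t_k|}A_jA_k^\top$ is positive semidefinite, by the Schur product theorem. Active slots have distinct times, so on them $K+K^\top\succeq-(\eta/\gamma)I\succeq-\frac43I$. Consequently $\|(I+H^{1/2}KH^{1/2})^{-1}\|\le3$. The identity
$$G(H)=K-KH^{1/2}(I+H^{1/2}KH^{1/2})^{-1}H^{1/2}K$$
and (6) give $\|G(H)\|\lesssim1$.

In case (N), (6) gives $\|K\|\le C$. It also lets us divide time into at most $C$ intervals with $\|K_{\mathcal I}\|\le1/2$. In this division $I+KH$ is block triangular, and its diagonal blocks have inverses of norm at most $2$. Forward substitution gives $\|G(H)\|\le C$.

The row, column and block bounds follow from
$$G=K(I-HG)=(I-GH)K=K-KHK+KHGHK.\qquad\square$$

### Proof of Lemma 2

*Proof.* (1): Write $a=a(w)$ and $E_{js}=w^s_j-w_j$. The matrix $E$ has at most one nonzero entry in each row and two in each column. If $E_{js}\ne0$, then $t_j=s$ and so $u_{js}=0$. By (1),
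$$u_{\cdot s}=-K\big[w_j(\psi_j(a_j+u_{js})-\psi_j(a_j))+E_{js}\psi_j(a_j)\big]_j .$$
Thus $u_{\cdot s}=-G(\bar H)[E_{js}\psi_j(a_j)]_j$ for a secant matrix $\bar H$. Lemma 1 gives $\sum_j|u_{js}|^2\lesssim\eta$ and $|u_{js}|\lesssim\eta$.

Expanding at $a$ instead gives one operator for all $s$:
$$u=-G(H(w))\big[E_{js}\psi_j(a_j)+O(|u_{js}|^2)\big]_{j,s}.\tag{7}$$

(2): For Theorem 2, put $\varrho=\max_j\sum_s|u_{js}|^2$. By (7), the row bound in Lemma 1 and the Schur test, $\varrho\lesssim\eta(1+\eta\varrho)$. The smallness of $\eta$ gives $\varrho\lesssim\eta$, which proves (2). The entrywise bounds give (3), because $\eta=R\varepsilon$.

(3): For Theorem 1, let $\mathcal C_i$ be the set of slots carrying index $i$. A binomial tail bound gives, with high probability, $N:=\max_i|\mathcal C_i|\le C(T/n+\Lambda)$. Since $R^2\le\tau n$,
$$N\eta\lesssim1.\tag{8}$$

Let $w'$ be one of the at most $5T$ configurations differing from $w$ at no more than one time. Fix $i$, and obtain $w^\circ$ from $w'$ by switching off $\mathcal C_i$. Put $H^\circ=H(w^\circ)$ and $G^\circ=G(H^\circ)$.

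*Claim.* With high probability, the following hold for all such $w'$, all $i$, and all $j\notin\mathcal C_i$, $k\in\mathcal C_i$.

- (a) $\|G^\circ_{jk}\|\lesssim\alpha R$.
- (b) $|a_j(w')-a_j(w^\circ)|\lesssim1/R$.
- (c) If $H$ is admissible and $\|H_l-H_l^\circ\|\lesssim1/R$ for all $l\notin\mathcal C_i$, then $\|G(H)_{jk}\|\lesssim\alpha R$.

*Proof of claim.* (a) We have $G^\circ_{jk}=\Phi A_{z_i}^\top$, where
$$\Phi=\kappa_{jk}A_j-\sum_l(G^\circ H^\circ)_{jl}\,\kappa_{lk}A_l .$$
The matrix $H^\circ$ vanishes on $\mathcal C_i$ and does not depend on $z_i$. Expanding $G^\circ H^\circ$ in powers of $KH^\circ$ shows that $\Phi$ does not depend on $z_i$ either. Assumption 3 and a union bound give $\|\Phi A_{z_i}^\top\|\le C\sqrt\Lambda\|\Phi\|$. By Lemma 1, $\|\Phi\|\lesssim\alpha R+\alpha\sqrt\eta\,\alpha^{-1/2}=2\alpha R$.

(b) Let $a^\circ=a(w^\circ)$ and $d=a(w')-a^\circ$. Let $b$ be the restriction of $q(w')$ to $\mathcal C_i$, and put $\tilde d=-G^\circ b$. By (a) and (8), $|\tilde d_l|\lesssim N\alpha R\lesssim1/R$ for $l\notin\mathcal C_i$. The two vectors satisfy
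$$d=-K\big(b+w^\circ[\psi(a^\circ+d)-\psi(a^\circ)]\big),\qquad\tilde d=-K(b+H^\circ\tilde d).$$
Subtracting gives $d-\tilde d=-G(\bar H)\rho$ for a secant matrix $\bar H$, where
$$\rho=w^\circ[\psi(a^\circ+\tilde d)-\psi(a^\circ)]-H^\circ\tilde d .$$
This vector vanishes on $\mathcal C_i$, so $|\rho|\lesssim\sqrt T/R^2$. The row bound in Lemma 1 gives $|d_j-\tilde d_j|\lesssim\sqrt{\eta T}/R^2\lesssim1/R$.

(c) Use the identity $G(H)=G^\circ-G^\circ(H-H^\circ)G(H)$. In the $(j,k)$ block of the product, intermediate slots in $\mathcal C_i$ contribute $\lesssim N\cdot\alpha R\cdot\eta\lesssim\alpha R$. The other slots contribute $\lesssim\sqrt\eta\cdot R^{-1}\cdot\sqrt\eta=\alpha R$. This proves the claim.

By (b), part (c) applies to $H(w)$. Taking $j=*$ gives the second bound in (3).

We pass from $w$ to $w^s$ by switching at most one slot off and then at most one slot on. When a slot $k\in\mathcal C_i$ is switched, the two configurations have the same $w^\circ$. By (b), part (c) applies to their secant matrix. Hence $|u_{js}|\lesssim\alpha R$ unless $j$ shares its index with a slot at time $s$. Taking $j=*$ proves the first bound in (3).

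For each $j$ there are at most $N$ exceptional times, so $\sum_s|u_{js}|^2\lesssim T\alpha^2R^2+N\eta^2\lesssim\eta$. $\square$

### Proof of Lemma 3

*Proof.* Call a real matrix indexed by slots and times *bounded* if its operator norm is $\lesssim1$. The matrix $E$ is bounded. By (2) and the Schur test, so is $(|u_{js}|^2)$. By (7), so is each coordinate of $u$. A first-order Taylor expansion then shows that each coordinate of
$$\Psi_{js}=\psi_j(a_j+u_{js})-\psi_j(a_j),\qquad f_{js}=\nabla\psi_j(a_j+u_{js})-\nabla\psi_j(a_j)$$
is bounded. Tildes denote the same objects for the second family, with time index $t$.

A *product array* is an array whose coordinates are sums of at most $C$ terms $U_{js}\tilde U_{jt}$, with $U,\tilde U$ bounded. All three-index arrays below are set to zero when $s=t$. This at most doubles the norms we estimate, since the diagonal part of $X_{jst}$ is the average of $\xi_s\xi_tX_{jst}$ over independent signs $\xi$.

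Let $e_{jst}=a_j(w^{st})-a_j(w^s)-a_j(\tilde w^t)+a_j(w)$. It vanishes when $t_j\in\{s,t\}$. Taking second differences in (1), and suppressing indices,
$$e=-K\big(w[\psi(a+u+\tilde u+e)-\psi(a+u+\tilde u)]+X\big),\tag{9}$$
where
$$X=wQ+E\tilde\Psi+\Psi\tilde E,\qquad Q=\psi(a+u+\tilde u)-\psi(a+u)-\psi(a+\tilde u)+\psi(a).$$
Here $K$ acts on the slot index, and all other products are taken at fixed $(j,s,t)$. We solve (9) with three different admissible matrices.

(1): With a secant matrix depending on $(s,t)$, we have $e_{\cdot st}=-G(\bar H)X_{\cdot st}$. Also $|X|\le C(|u|+|E|)(|\tilde u|+|\tilde E|)$. Lemma 1 and (2) give
$$\max_t\sum_{j,s}|e_{jst}|^2+\max_s\sum_{j,t}|e_{jst}|^2\lesssim1.\tag{10}$$

(2): Next use $H^s_j=w_j\nabla\psi_j(a_j+u_{js})$, which does not depend on $t$. Since $Q=f\tilde u+O(|u||\tilde u|^2)$,
$$e_{\cdot st}=-G(H^s)\big[\text{product array}+O(|u||\tilde u|^2)+O((|\tilde u|+|e|)|e|)\big]_{\cdot st}.$$
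Let $y\in\mathbb R^T$ be a unit vector. For a product term,
$$\sum_{j,s}U_{js}^2(\tilde Uy)_j^2\le\|U\|^2\|\tilde U\|^2\lesssim1 .$$
The second term is handled in the same way, using (2) and the bounded matrix $(|\tilde u_{jt}|^2)$. For the third, Cauchy–Schwarz, (2) and (10) give
$$\sum_{j,s}\Big(\sum_t(|\tilde u_{jt}|+|e_{jst}|)\,|e_{jst}||y_t|\Big)^2\lesssim\sum_ty_t^2\sum_{j,s}|e_{jst}|^2\lesssim1 .$$
As $\|G(H^s)\|\lesssim1$, we conclude that
$$\sum_{j,s}\Big|\sum_te_{jst}y_t\Big|^2\lesssim1.\tag{11}$$
The same holds with $s$ and $t$ exchanged.

(3): Finally use $H(w)$. Apply the first-order Taylor formula with integral remainder in each variable to $(x,y)\mapsto\psi(a+xu+y\tilde u)$. This gives
$$Q=f\tilde u+\tilde fu-\nabla^2\psi(a)[u,\tilde u]+O(|u|^2|\tilde u|^2).$$
Moreover, the square bracket in (9) equals
$$(\nabla\psi(a)+f+\tilde f)e+O(|u||\tilde u||e|+|e|^2).$$
With $V=|u||\tilde u|+|e|$, it follows that
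$$e=-G(H(w))\,Y,\qquad Y=\text{product array}+wfe+w\tilde fe+O(V^2).\tag{12}$$

We claim that all unit vectors $x,y\in\mathbb R^T$ satisfy
$$\sum_j\Big|\sum_{s,t}Y_{jst}x_sy_t\Big|\lesssim1.\tag{13}$$
A product term contributes $\sum_j|(Ux)_j||(\tilde Uy)_j|\lesssim1$. By (2) and (11), the term $wfe$ contributes at most
$$\Big(\sum_{j,s}\|f_{js}\|^2x_s^2\Big)^{1/2}\Big(\sum_{j,s}\Big|\sum_te_{jst}y_t\Big|^2\Big)^{1/2}\lesssim1 .$$
The term $w\tilde fe$ is symmetric. The remainder contributes at most $C\sum_{j,s,t}V_{jst}^2(x_s^2+y_t^2)\lesssim1$, by (2) and (10). This proves (13).

Now $M_{st}=e_{*st}[1]/R$. Combining (3), (12) and (13) gives $\|M\|\lesssim\varepsilon$.

(4): For Theorem 1, $\|M\|_{\rm HS}^2\le T\|M\|^2\lesssim\alpha$.

For Theorem 2, put $h=\max_j\sum_{s,t}|e_{jst}|^2$. We show that every real vector $g$ satisfies
$$\sum_{s,t}\Big|\sum_jg_jY_{jst}\Big|^2\lesssim|g|^2(1+h).$$
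A product term gives at most $\|\tilde U\|^2\sum_{j,s}g_j^2U_{js}^2\lesssim|g|^2$. The same argument covers $wfe$ and $w\tilde fe$, because the slices $e_{\cdot s\cdot}$ and $e_{\cdot\cdot t}$ have norm $\lesssim1$ by (10). The remainder gives at most
$$C\sum_{s,t}\Big(\sum_jg_j^2V_{jst}^2\Big)\Big(\sum_jV_{jst}^2\Big)\lesssim|g|^2(1+h).$$

Apply this coordinatewise to the rows of $G(H(w))$. We get $h\lesssim\eta(1+h)$, so $h\lesssim\eta$ by the smallness of $\eta$. Thus $\|M\|_{\rm HS}^2\le h/R^2\lesssim\alpha$. $\square$

### Proof of Theorems 1 and 2

*Proof.* For $J\subset[T]$, let $w_J$ use sequence 2 at times in $J$ and sequence 1 elsewhere. Given $\mathcal S$, the variable $F(w_\emptyset)$ has law $P_v$. Define
$$\Delta^J_t=F(w_J)-F(w_{J\cup\{t\}}),\qquad Z_J=\langle\Delta^\emptyset,\Delta^J\rangle,\qquad Z=\frac12\sum_{J\subsetneq[T]}\frac{Z_J}{\binom T{|J|}(T-|J|)} .$$
Theorem 2.2 of [12] applies to any square-integrable function of independent variables. In this notation it gives
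$$\sigma_v^2W_v\le\sigma_v\sqrt{\operatorname{Var}(Z\mid\mathcal S)}+\frac12\sum_t\mathbb E\big[|\Delta_t^\emptyset|^3\,\big|\,\mathcal S\big].\tag{14}$$

Fix $J$, and let $\Omega_J$ be the intersection of the events of Lemma 2 for $w_\emptyset$ and $w_J$. At time $s$, replace the indices of sequences 1 and 2 by those of sequences 3 and 4. Let $M^J_{st}$ be the resulting change in $\Delta^J_t$.

For $s\ne t$, this is minus a second difference at $w_J$. For $s=t$, it is a signed sum of at most three first differences at $w_J$. On $\Omega_J$, Lemmas 2 and 3 give
$$\|M^J\|\lesssim\varepsilon,\qquad\|M^J\|_{\rm HS}^2+|\Delta^J|^2\lesssim\alpha,$$
and likewise for $\emptyset$. The change in $Z_J$ is
$$(M^\emptyset\Delta^J)_s+(M^J\Delta^\emptyset)_s+\sum_tM^\emptyset_{st}M^J_{st}.$$
The sum of its squares over $s$ is at most
$$3\big(\|M^\emptyset\|^2|\Delta^J|^2+\|M^J\|^2|\Delta^\emptyset|^2+\|M^\emptyset\|^2\|M^J\|_{\rm HS}^2\big)\lesssim\varepsilon^2\alpha .$$
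Outside $\Omega_J$, (4) bounds this sum by $CT^3\alpha^{-2}\lesssim\alpha^{-5}$. By Efron–Stein,
$$\operatorname{Var}(Z_J\mid\mathcal S)\lesssim\varepsilon^2\alpha+\alpha^{-5}\,\mathbb P(\Omega_J^c\mid\mathcal S).$$

The weights in $Z$ sum to at most $1+\log T$. Normalize them to a probability measure $\nu$. By Markov's inequality,
$$\sum_J\nu(J)\,\mathbb P(\Omega_J^c\mid\mathcal S)\le\alpha^{10}$$
with probability at least $1-\alpha^D$. For Theorem 2 this holds for the given $\mathcal S$. Jensen's inequality now yields $\operatorname{Var}(Z\mid\mathcal S)\lesssim\varepsilon^2\alpha$.

For the same $\mathcal S$, Efron–Stein, Lemma 2 and (4) give
$$\sigma_v^2\le\tfrac12\mathbb E\big[|\Delta^\emptyset|^2\mid\mathcal S\big]\lesssim\alpha,\qquad\sum_t\mathbb E\big[|\Delta_t^\emptyset|^3\mid\mathcal S\big]\lesssim\varepsilon\alpha .$$
Substituting in (14) proves $\sigma_v^2W_v\lesssim\varepsilon\alpha$. $\square$

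### Proof of Proposition 1

*Proof.* (1): Let $h(\theta)=\langle v,\nabla L_{\mathcal S}(\theta)\rangle$. With high probability, $\|\Sigma_{\mathcal S}\|\le C$ and $\max_i|A_{z_i}v|\lesssim1$. Then $|\nabla h|\le C$ and $\|\nabla^2h\|\lesssim1$ everywhere. In bounding the variance of $h(\theta_T)$, we may therefore restart as before and assume $T\lesssim1/\alpha$.

Let $\delta_s$ be the change in $\theta_T$ when index $s$ is resampled. Then
$$\delta_s=-\alpha\sum_j\gamma^{T-t_j}A_j^\top\big(w_j\Psi_{js}+E_{js}\psi_j(a_j)\big).$$
By Lemma 1 and the first paragraph of the proof of Lemma 3, the matrix with columns $\delta_s$ has norm $\lesssim\sqrt\alpha$. Hence
$$\sum_s|h(\theta_T+\delta_s)-h(\theta_T)|^2\lesssim\alpha+T\alpha^2\lesssim\alpha .$$
Apply Efron–Stein, treating the exceptional event as in the previous proof. Repeat this with $D+2$ in place of $D$ for the last $\lceil1/\alpha\rceil$ times. With probability at least $1-\alpha^D$, all these times satisfy $\operatorname{Var}(h(\theta_t)\mid\mathcal S)\le\Gamma^2\alpha$, where $\Gamma=C\Lambda^c\ge1$.

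(2): Condition on $\mathcal S$, and take $m=\lceil\omega^2/(64\Gamma^2\alpha)\rceil\le T$. We have
$$\langle v,\theta_T\rangle=\gamma^m\langle v,\theta_{T-m}\rangle-\alpha\sum_{t=T-m}^{T-1}\gamma^{T-1-t}\big(h(\theta_t)+\xi_{t+1}\big),$$
where the $\xi_{t+1}$ are martingale differences of variance at least $\omega^2$.

Subtract the conditional expectation given the first $T-m$ indices. This does not increase variances, and it removes the terms involving only $\theta_{T-m}$. Since $\gamma^{m-1}\ge1/2$, the triangle inequality in $L^2$ gives
$$\sigma_v\ge\tfrac12\alpha\omega\sqrt m-(m-1)\Gamma\alpha^{3/2}\ge\tfrac14\alpha\omega\sqrt m\ge\frac{\omega^2\sqrt\alpha}{32\Gamma}.\qquad\square$$

### Proof of Corollary 1

*Proof.* (1): Since $-a\varphi'(a)\le1$ and $|\varphi'|\le1$, we have $|\theta_t|^2\le\gamma^2|\theta_{t-1}|^2+3\alpha$. Thus $|\theta_t|^2\le3\tau$.

When $\|\Sigma_{\mathcal S}\|\le C$, all but a fraction $\kappa/4$ of the examples satisfy $|A_{z_i}\theta_t|\le C/\sqrt\kappa$. On these, $-\varphi'\ge c_\kappa>0$. Except with probability $2e^{-\kappa n/8}$, each event in the hypothesis contains at least a fraction $\kappa/2$ of the sample.

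So $\langle v,\nabla\ell(\theta_t,z_i)\rangle$ is at least $\kappa c_\kappa$ on a fraction $\kappa/4$ of the sample, and at most $-\kappa c_\kappa$ on another such fraction. Its variance is bounded below by a positive constant. Proposition 1 and Theorem 1 finish the proof.

(2): A test point $z$ is independent of $\mathcal S$, so Theorem 1 applies to $v=A_z^\top/\|A_z\|$ when $A_z\neq0$. The error at $z$ is at most $RW_v\lesssim R\alpha^{2/3}$ with probability at least $1-\alpha^D$, and at most $1$ otherwise. Average over $z$ and $\mathcal S$. $\square$

### Proof of Proposition 2

*Proof.* Take $\lambda=0$, $\theta_0=0$ and $T=\lceil1/\alpha\rceil$ throughout.

(1): Let $\varphi_z(a)=ya$ with $y=\pm1$.

For Theorem 1, take $p=1$, $A_z=1$ and fair labels. With probability tending to one as $n$ grows, $\sigma_v^2\asymp\alpha$. The law $P_v$ is supported on $\alpha\mathbb Z$. Testing against the distance to this lattice shows that $W_v$ is at least of order $\alpha$.

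For Theorem 2, take $p=R^2$ and the $2p$ examples $(A_z,y)=(R\mathbf e_i^\top,\pm1)$. For $v=\mathbf e_1$, we have $\sigma_v^2=T\alpha^2\asymp\alpha$, and $P_v$ is supported on $\alpha R\mathbb Z$. So $W_v$ is at least of order $\alpha R$.

(2): Take $\varphi(a)=a$, $A_z=x^\top$ with $x$ uniform on $\{\pm1\}^p$, and $n=p=1/\alpha$. Let $v=x_1/\sqrt p$ and $\zeta_i=\langle x_i,x_1\rangle/p$. Then
$$-\sqrt p\,\langle v,\theta_T\rangle=\sum_{t\le p}\zeta_{i_t}.$$
In probability, $\sum_i\zeta_i=O(1)$, $\sum_i\zeta_i^2\to2$, and $\sum_i\zeta_i^k\to1$ for $k=3,4$. Given $\mathcal S$, the displayed sum therefore has variance tending to $2$, third central moment tending to $1$, and bounded fourth central moment. Hence $\sigma_v^2\asymp\alpha$, while $W_v/\sigma_v$ stays bounded away from zero.

(3): Use the examples $(\sqrt p\,\mathbf e_i^\top,\pm1)$ with $\varphi_z(a)=\varphi(a)-ya$. Let $\varphi'(a)=a/2+a^2/32$ on $[-4,4]$, and extend $\varphi$ to a convex function satisfying Assumption 1. The minimizer of $L_{\mathcal S}$ is $0$.

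When coordinate $i$ is selected, $a=\sqrt p\,\theta[i]$ moves to $a-\eta(\varphi'(a)-y)$. This map is increasing and preserves $[-4,4]$. Let $\mu_t$ and $\beta_t$ be the first and second moments of $a$ at time $t$. Then
$$\beta_{t+1}\ge(1-2\alpha)\beta_t+\alpha\eta,\qquad\mu_{t+1}=(1-\alpha/2)\mu_t-\alpha\beta_t/32 .$$
So $\beta_t\ge\eta/4$ for $t\ge1/(2\alpha)$, and $\mu_T\le-c_1\eta=-c_1\alpha p$. For $v=p^{-1/2}(1,\dots,1)$, the mean of $P_v$ is $\mu_T$. $\square$
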